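# START-STATE SAMPLING IN MODEL-BASED REPARAMETERIZATION POLICY GRADIENT METHODS: A SHARP BIAS FLOOR AND DIVERGENCE ON LINEAR QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based reparameterization policy gradient methods unroll a model for $h$ steps from a sampled state and differentiate through the rewards and a terminal critic. For start states drawn from a mixture of the initial distribution and the visitation measure, existing bias bounds vanish with the model and critic errors. We show that the bias itself does not. With an exact model and an exact critic, the best mixture has worst-case relative bias exactly $h/(3h+2)$. We also find the exact optimum when the unroll length is randomized over a finite range.

This bias can cause divergence however small it is. For every mixture and every bounded unroll length that is not identically zero, we construct a single-input linear quadratic regulator on which the method, with unrestricted linear policies, drives the cost to infinity from an open set of initial gains. The closed loop remains stable throughout. This holds for the mean flow and, with high probability, for the sampled algorithm with small harmonic step sizes.

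More generally, consider independent start times and unroll lengths, not both identically zero. The mean flow converges on all regulators, under all invertible linear parameterizations of the gain, if and only if an explicit convolution identity holds. Mixture starts satisfy it only with a geometric unroll length.

## 1 INTRODUCTION

Many reinforcement learning (RL) algorithms for continuous control improve a policy by backpropagating through a differentiable model (Heess et al., 2015; Clavera et al., 2020; Amos et al., 2021). These reparameterization (RP) policy gradient methods usually stop the unroll after $h$ steps and let a critic account for the rest. They must therefore decide where each unroll starts.

The answer is known at the two extremes. For $h=0$, the policy gradient theorem prescribes the discounted visitation measure $\nu_\pi$. For $h=\infty$, one starts from the initial distribution $\zeta$. For the lengths in between, Anonymous (n.d.), which we call the source paper, proposes the mixture $\beta\nu_\pi+(1-\beta)\zeta$. Its Proposition 5.8 bounds the resulting bias by multiples of a model error $\epsilon_f$ and a critic error $\epsilon_v$. The later version (Zhang et al., 2023) sharpens the coefficients and keeps this form.

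We ask how well such methods can do when both errors are zero. Misweighting states is known to harm restricted policy classes (Nota & Thomas, 2020), while tabular policies converge in spite of it (Laroche & Tachet des Combes, 2021; Wang et al., 2025). One might expect the linear quadratic regulator (LQR) to behave like the tabular case, since linear policies are closed under policy improvement and include the optimum. We prove that it does not.

Our contributions are the following.

- We determine the least worst-case relative bias over all mixtures and all distributions of the unroll length on $\{h,\dots,n\}$, where $1\le h\le n$. It is positive, and the lower bound holds under the assumptions of the source paper.
- We show that every mixture, combined with any bounded unroll length that is not identically zero, diverges from an open set of gains on some single-input LQR with the ordinary parameterization $a=\theta^\top s+\varsigma$. This includes schemes whose state weighting is within a factor arbitrarily close to one of $\nu_\pi$, at every policy.
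- We characterize the schemes whose mean flow converges on every LQR under every invertible linear parameterization, apart from the one scheme that sees only the initial state. This gives two repairs: keep the mixture and use a geometric length, or keep $h$ and start at multiples of $h+1$.

Section 2 fixes notation and Section 3 computes the mean update. Section 4 states the main results, and Section 5 compares them with earlier work. The main proofs are in Appendix A.

## 2 BACKGROUND

**Reinforcement Learning.** Fix a discount $\gamma\in(0,1)$. A trajectory starts at $s_0\sim\zeta$ and follows $a_i=\pi_\theta(s_i,\varsigma_i)$ and $s_{i+1}=f(s_i,a_i,\xi_i)$, with independent noises. We use unnormalized values:
$$Q^{\pi_\theta}(s,a)=\mathbb E\Big[\sum_{i\ge0}\gamma^ir(s_i,a_i)\,\Big|\,s_0=s,a_0=a\Big],\qquad J(\theta)=\mathbb E\big[Q^{\pi_\theta}(s_0,a_0)\big].$$
The visitation measure is $\nu_\pi=(1-\gamma)\sum_i\gamma^i\,\mathrm{Law}(s_i)$. The policy gradient theorem (Sutton et al., 1999; Silver et al., 2014) reads
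$$\nabla J(\theta)=\sum_{i\ge0}\gamma^ig_i,\qquad g_i=\mathbb E\big[\nabla_\theta\pi_\theta(s_i,\varsigma_i)^\top\nabla_aQ^{\pi_\theta}(s_i,a_i)\big].\tag{2.1}$$
We call a problem *regular* at $\theta$ if $\sup_i\|g_i\|<\infty$ and differentiation commutes with the expectations and sums above and in (3.1). All our examples are regular at the parameters we use. Norms are Euclidean or Frobenius, and $\operatorname{spr}$ denotes spectral radius.

**Linear Quadratic Regulator.** An LQR has dynamics $s'=As+Ba+\xi$ and a cost $-r(s,a)$ that is a positive definite quadratic form in $(s,a)$. The policy is $a=Ks+\varsigma$. The variables $s_0,\xi,\varsigma$ are centered Gaussians with fixed positive definite covariances. We assume that some gain has finite cost, and write $\operatorname{gap}(\theta)=\max J-J(\theta)$.

A *linear parameterization* is a fixed invertible linear map $\theta\mapsto K$, so every gain is available. The *ordinary* parameterization is the identity.

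## 3 MODEL-BASED RP GRADIENTS WITH AN EXACT MODEL AND CRITIC

### 3.1 Sampling Schemes

A *scheme* is a pair of independent random variables: a start time $I\in\{0,1,\dots\}$ and an unroll length $H\in\{0,1,\dots,\infty\}$. Write
$$m_j=\mathbb P(I=j),\qquad p_j=\mathbb P(H\ge j).$$
Run the current policy for $I$ steps, set $\hat s_0=s_I$, unroll the true dynamics, and compute
$$\hat g=\nabla_\theta\Big(\sum_{i<H}\gamma^ir(\hat s_i,\hat a_i)+\gamma^H\hat Q(\hat s_H,\hat a_H)\Big).\tag{3.1}$$
The state $\hat s_0$ and the function $\hat Q=Q^{\pi_\theta}$ are held fixed under differentiation. The last term is absent if $H=\infty$.

For $H\equiv h$, this is the estimator of the source paper, whose two variants have the same law when the model is exact. Its start distribution $\beta\nu_\pi+(1-\beta)\zeta$ corresponds to
$$m_j=(1-\beta)\mathbf 1\{j=0\}+\beta(1-\gamma)\gamma^j,\qquad \beta\in[0,1].$$
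We call these *mixture starts*.

**Lemma 3.1 (Mean Update).** On a regular problem,
$$\mathbb E[\hat g]=\sum_{i\ge0}\gamma^i\rho_i\,g_i,\qquad \rho_i=\sum_{j=0}^i\gamma^{-j}m_j\,p_{i-j}.\tag{3.2}$$

Note that $1\le\sum_i\gamma^i\rho_i=\sum_j\gamma^jp_j\le1/(1-\gamma)$.

### 3.2 Balanced Schemes

Call a scheme *balanced* if $\rho_i$ does not depend on $i$. Its mean update is then a positive multiple of $\nabla J$. In formal power series, balance means
$$\Big(\sum_j\gamma^{-j}m_jz^j\Big)\Big(\sum_jp_jz^j\Big)=\frac{\rho_0}{1-z}.\tag{3.3}$$
For mixture starts, the first factor is
$$(1-\beta\gamma)\,\frac{1-\lambda z}{1-z},\qquad \lambda:=\frac{1-\beta}{1-\beta\gamma}\in[0,1].\tag{3.4}$$
Hence mixture starts are balanced exactly when $p_j=\lambda^j$ for all $j$.

For $H\equiv h<\infty$, the second factor is $(1-z^{h+1})/(1-z)$. Hence a fixed length is balanced exactly when
$$m_j=(1-\gamma^{h+1})\,\gamma^j\,\mathbf 1\{h+1\text{ divides }j\}.\tag{3.5}$$

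### 3.3 Algorithmic Framework

The *sampled algorithm* is $\theta_{t+1}=\theta_t+\eta_t\bar g_t$, where $\bar g_t$ averages $N$ independent copies of (3.1) at $\theta_t$. The *projected algorithm* also projects each iterate onto a ball $\{\|\theta\|\le R\}$, matching the bounded parameter space of the source paper. The *mean flow* is
$$\dot\theta=\sum_{i\ge0}\gamma^i\rho_i\,g_i(\theta).$$

## 4 MAIN RESULTS

We first measure the bias. A common factor in the weights can be absorbed in the learning rate, so we define the *relative bias* of a scheme as
$$\mathfrak b=\inf_{c>0}\ \sup\ \frac{\|c\,\mathbb E[\hat g]-\nabla J\|}{\sum_i\gamma^i\|g_i\|}.$$
The supremum is over regular problems with nonzero denominator.

**Proposition 4.1 (Optimal Gradient Bias).** Let $1\le h\le n<\infty$, and let $\omega\in(0,1)$ be the unique solution of
$$\omega=(1-\omega/h)^{\,n-h+1}.$$
Over all mixture starts and all laws of $H$ on $\{h,\dots,n\}$,
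$$\min\mathfrak b=\frac{\omega}{2+\omega}.$$
The minimum is attained by $\lambda=1-\omega/h$ and $p_j=\lambda^{j-h}$ for $h\le j\le n$. In particular, for $H\equiv h$,
$$\min_\beta\mathfrak b=\frac h{3h+2},\qquad\text{attained at}\quad\beta=\frac1{1+h(1-\gamma)}.$$
The lower bound already holds on problems that satisfy Assumptions 3.1, 5.1, 5.3, 5.6 and 5.7 of the source paper with $\epsilon_f=\epsilon_v=0$. For every unbalanced scheme, some such problem has $\nabla J>0>\mathbb E[\hat g]$.

**Remark 4.2.** Proposition 5.8 of the source paper therefore cannot hold as stated for any $1\le h<\infty$ and any $\beta$. It needs a term that survives $\epsilon_f=\epsilon_v=0$. For a fixed length, the floor lies in $[1/5,1/3)$ and does not depend on $\gamma$. Randomizing the length lowers it slowly: $\omega\sim(h/n)\log(n/h)$ as $n/h\to\infty$.

We next show that no amount of imbalance is small enough to guarantee convergence, even on LQR.

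**Proposition 4.3 (Convergence Dichotomy).** Fix $\gamma$ and any scheme other than $I\equiv H\equiv0$.

If the scheme is balanced, then on every LQR, under every linear parameterization, the mean flow converges to the optimum from every gain of finite cost.

If it is unbalanced, there are an LQR, a linear parameterization, a nonempty open set $\mathcal O$ and constants $c,C>0$ such that the following hold from every $\theta_0\in\mathcal O$.

(a) The mean flow satisfies $\operatorname{gap}(\theta_t)\ge ce^{ct}$ and $\operatorname{spr}(A+BK_t)<1/2$ for all $t\ge0$.

(b) Let $N\ge1$ and $\eta_t=\eta/(t+1)$ with $0<\eta\le c$. With probability at least $1-C\eta^2$, the sampled algorithm satisfies $\operatorname{gap}(\theta_t)\to\infty$ and $\operatorname{spr}(A+BK_t)<1/2$ for all $t$.

(c) For every sufficiently large $R$, the ball of radius $R$ contains the optimum, and there are $c_R,C_R>0$ with the following property. With any constant step $\eta\le c_R$, the projected algorithm satisfies
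$$\mathbb P\Big(\min_{t\le T}\operatorname{gap}(\theta_t)\ge1\Big)\ge1-C_RT\eta^2/N\qquad\text{for all }T,N.$$
This persists under all sufficiently small perturbations of the LQR, which include controllable ones.

If $(\rho_i)$ is eventually constant, the LQR can be taken to have a single input and the ordinary parameterization.

For mixture starts and bounded $H$, the weights are eventually constant by (3.4). Combining Proposition 4.3 with Section 3.2 gives the following.

**Corollary 4.4 (Admissible Sampling Schemes).** Call a scheme *admissible* if its mean flow converges to the optimum from every finite-cost gain, on every LQR and under every linear parameterization.

(i) For every $\beta\in[0,1]$ and every bounded $H\not\equiv0$, mixture starts fail as in (a)–(c) on a single-input LQR with the ordinary parameterization. This includes every fixed length $1\le h<\infty$.

(ii) Mixture starts with $H\not\equiv0$ are admissible if and only if $\mathbb P(H\ge j)=\lambda^j$ for all $j$.

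(iii) A fixed length $1\le h<\infty$ is admissible if and only if the start times follow (3.5).

**Remark 4.5.** For the optimal schemes of Proposition 4.1, $\sup_i\rho_i/\inf_i\rho_i=1+\omega$, which can be arbitrarily close to one. Part (i) still applies to them. With the source paper's schedule $\eta=T^{-1/2}$ and $N\asymp\sqrt T$, part (c) keeps all $T$ iterates suboptimal with probability $1-O(T^{-1/2})$.

**Remark 4.6.** Part (ii) shows that the proposed mixture is exactly right for a different estimator, namely value expansion with geometric weights over the depths. The matching coefficient is $\beta=1/(1+(1-\gamma)\mathbb E H)$. This is the formula of Proposition 4.1 with $\mathbb EH$ in place of $h$.

The examples have a feedback gain $k$ and a feedforward gain $\ell$ acting on an exogenous signal. A restoring force of order $\|\ell\|^2$ holds $k$ near a stable but suboptimal value. At that value, the misweighted update enlarges $\ell$ in one direction. The other directions of $\ell$ are learned too slowly to catch up.

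## 5 RELATED WORK

**Model-Based Policy Gradient Methods.** Estimator (3.1) combines stochastic value gradients (Heess et al., 2015) with model value expansion (Feinberg et al., 2018). Clavera et al. (2020), the source paper and Zhang et al. (2023) bound its bias through model and critic errors. The mixture suggestion is also discussed in *Double Horizon Model-Based Policy Optimization* (2025).

The sufficiency of our two repairs is elementary and has antecedents. Distribution (3.5) is the visitation measure of the $(h+1)$-step chain, and Xu et al. (2022) start unrolls at consecutive window boundaries. The geometric identity is a resolvent identity between two discount factors, of the kind used by Nota & Thomas (2020) and Tang et al. (2021). Our contributions are the sharp floor and the necessity of these schemes.

**State Distribution Mismatch.** Thomas (2014) identified the bias caused by omitting the outer discount. The closest earlier result is that of Nota & Thomas (2020), who show that this update need not be a gradient and can approach the worst policy. Their example of the latter forces different states to share one action distribution. The off-policy example of Imani et al. (2018) also uses aliasing.

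For tabular policies, convergence survives the mismatch under coverage conditions (Laroche & Tachet des Combes, 2021; Wang et al., 2025). Proposition 4.3 shows that this robustness does not follow from realizability or closure under improvement. It also treats every unbalanced scheme except $I\equiv H\equiv0$, whereas the earlier counterexamples each treat one weighting.

**Policy Optimization for LQR.** Exact policy gradients converge globally on LQR (Fazel et al., 2018), which Bhandari & Russo (2019) explain through closure under improvement. Failures are known for linear quadratic games (Mazumdar et al., 2020) and for lagging critics with unsuitable step sizes (*Geometric Convergence of a Single-Loop Actor-Critic Iteration for Discrete-Time LQR*, 2027). Our examples have one agent, on-policy states and an exact critic, and they fail even in continuous time. The first construction below uses the classical fact that reflecting a polynomial's zero in the unit circle preserves its modulus there.

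## 6 CONCLUSION

An exact model and critic do not make mixture starts unbiased at any fixed positive finite unroll length, nor do they guarantee convergence on LQR. A geometric length or the start times (3.5) restore the true gradient.

These are worst-case results. The regulators depend on the scheme and may be large and ill-conditioned. Unbounded divergence uses stable uncontrollable modes, and for controllable systems we prove only the trapping statement (c). Quadratic rewards are not globally Lipschitz, so only Proposition 4.1 lies within the source paper's assumptions. We leave open whether the ordinary parameterization always suffices when the weights are not eventually constant.

## REFERENCES

B. Amos, S. Stanton, D. Yarats, and A. G. Wilson. On the model-based stochastic value gradient for continuous reinforcement learning. *L4DC*, 2021.

Anonymous. Model-based reparameterization policy gradient methods. Manuscript under double-blind review, n.d.

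J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

I. Clavera, V. Fu, and P. Abbeel. Model-augmented actor-critic: Backpropagating through paths. arXiv:2005.08068, 2020.

*Double Horizon Model-Based Policy Optimization*. arXiv:2512.15439, 2025.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

V. Feinberg et al. Model-based value estimation for efficient model-free reinforcement learning. arXiv:1803.00101, 2018.

*Geometric Convergence of a Single-Loop Actor-Critic Iteration for Discrete-Time LQR*. arXiv:2612.43293, 2027.

N. Heess et al. Learning continuous control policies by stochastic value gradients. *NeurIPS*, 2015.

E. Imani, E. Graves, and M. White. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.

R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

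E. Mazumdar, L. Ratliff, M. Jordan, and S. Sastry. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. *AAMAS*, 2020.

C. Nota and P. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

D. Silver et al. Deterministic policy gradient algorithms. *ICML*, 2014.

R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansion of discount factors. *ICML*, 2021.

P. Thomas. Bias in natural actor-critic algorithms. *ICML*, 2014.

W. Wang, X. Zhou, J. He, and X. Duan. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.

J. Xu et al. Accelerated policy learning with parallel differentiable simulation. arXiv:2204.07137, 2022.

S. Zhang, B. Liu, Z. Wang, and T. Zhao. Model-based reparameterization policy gradient methods: Theory and practical algorithms. arXiv:2310.19927, 2023.

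## A PROOFS

### A.1 Proof of Lemma 3.1

*Proof.* Condition on $I=j$ and on $H$. Give each step $l\le H$ its own copy $\theta^{(l)}$ of the parameter. By the chain rule, $\hat g$ is the sum of the partial gradients in these copies, all evaluated at $\theta$.

When only $\theta^{(l)}$ varies, earlier rewards are unaffected and later steps follow $\pi_\theta$. By the Bellman equation, the terms from step $l$ onward have conditional mean $\gamma^lQ^{\pi_\theta}(\hat s_l,\hat a_l)$. Since $\hat s_l$ has the law of $s_{j+l}$, this partial gradient has mean $\gamma^lg_{j+l}$. Therefore $\mathbb E\hat g=\sum_{j,l}m_jp_l\gamma^lg_{j+l}$, which is (3.2). □

### A.2 Proof of Proposition 4.1

*Proof.* **Reduction to the weights.** By (2.1) and (3.2), the ratio defining $\mathfrak b$ is at most $\sup_i|c\rho_i-1|$.

For the converse, let $S$ be the shift on $\mathbb R^d$ with $(Ss)^{(j)}=s^{(j+1)}$ and last coordinate zero. Take
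$$s'=\tfrac12Ss+\xi,\qquad a=\theta\tanh(s^{(1)})+\varsigma,\qquad r(s,a)=a,$$
with standard Gaussian noises, $|\theta|\le1$ and $\zeta=\mathcal N(y,\mathrm{Id})$. The transition density is continuous, $J$ is linear, and $r,f,\pi,Q$ are Lipschitz. Also $|\partial_\theta\pi|\le1$ and $d\zeta/d\nu_\pi\le1/(1-\gamma)$. These are the listed assumptions. At $\theta=0$ we have $Q(s,a)=a$, so the derivatives of $f$ and $Q$ are constant. Thus $\epsilon_f=\epsilon_v=0$ however real and simulated samples are coupled.

Here $g_i=\mathbb E\tanh(s_i^{(1)})$. The variable $s_i^{(1)}$ is Gaussian, with mean $2^{-i}y^{(i+1)}$ for $i<d$ and mean zero afterwards. So $(g_i)$ can be any finitely supported sequence in $(-1,1)$. Sequences with one nonzero term show that, for bounded weights,
$$\mathfrak b=\inf_{c>0}\sup_i|c\rho_i-1|=\frac{\sup\rho-\inf\rho}{\sup\rho+\inf\rho}.\tag{A.1}$$
If $\rho_i<\rho_j$, take $\gamma^ig_i=x$ and $\gamma^jg_j=-x'$, with small $x>x'>0$ such that $\rho_ix<\rho_jx'$. Then $\nabla J>0>\mathbb E\hat g$.

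**Lower bound.** Divide the weights by $1-\beta\gamma$, and put $S_i=p_0+\dots+p_i$ and $S_{-1}=0$. By (3.4),
$$\rho_i=S_i-\lambda S_{i-1}.$$
In particular, $\rho_i=1+i(1-\lambda)$ for $i\le h$, and $\rho_i=(1-\lambda)S_n$ for $i>n$. Let $M=\sup\rho$ and $\lambda_*=1-\omega/h$.

If $\lambda\le\lambda_*$, then $\rho_0/M\le\rho_0/\rho_h\le1/(1+\omega)$.

If $\lambda\ge\lambda_*$, use $S_i\le M+\lambda S_{i-1}$ to get
$$M-(1-\lambda)S_i\ge\lambda\big(M-(1-\lambda)S_{i-1}\big).$$
Iterate from $i=h+1$ to $n$. Since $S_h=h+1$ and $M\ge1+h(1-\lambda)$,
$$1-\frac{\rho_{n+1}}M\ge\lambda^{n-h}\Big(1-\frac{(1-\lambda)(h+1)}M\Big)\ge\frac{\lambda^{n-h+1}}{1+h(1-\lambda)}\ge\frac\omega{1+\omega}.$$
The last step uses monotonicity in $\lambda$. In both cases $\inf\rho/\sup\rho\le1/(1+\omega)$, so (A.1) gives $\mathfrak b\ge\omega/(2+\omega)$.

**Attainment.** We have $\rho_i-\rho_{i-1}=p_i-\lambda p_{i-1}$. For the stated scheme, the weights rise from $1$ to $1+\omega$ at $i=h$ and stay there through $i=n$. They then drop by $\lambda_*^{n-h+1}=\omega$ and remain at $1$. This gives equality. Finally, $\beta=(1-\lambda)/(1-\gamma\lambda)$, and $n=h$ gives $\omega=\lambda_*=h/(h+1)$. □

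### A.3 Proof of Proposition 4.3

*Proof.* **Balanced schemes.** Subtracting a fixed feedback from the action removes the cross term of the cost, leaving $s^\top C_ss+a^\top C_aa$ with $C_s,C_a\succ0$. Then $-J=\operatorname{tr}(P_K\Sigma)+\text{const}$ for a fixed $\Sigma\succ0$, where
$$P_K=C_s+K^\top C_aK+\gamma(A+BK)^\top P_K(A+BK).$$
On a sublevel set of the cost, $P_K$ and hence $K$ are bounded. Any limit point satisfies the same Lyapunov equation with $P\succ0$, so it has finite cost. Sublevel sets are therefore compact.

Apply the gradient domination lemma of Fazel et al. (2018) to $(\sqrt\gamma A,\sqrt\gamma B)$. It states that, for $C_s,C_a,\Sigma\succ0$, the gap at any finite-cost gain is at most a fixed constant times $\|\nabla_KJ\|^2$. The same holds in $\theta$ with a different constant. The flow $\dot\theta=\rho_0\nabla J$ thus exists for all time, and its gap decays exponentially. By compactness it converges to the unique optimum.

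**Unbalanced schemes.** Lemma A.3 below constructs a certificate in the sense of Definition A.1, and Lemma A.2 turns it into the required LQR. □

A *test system* consists of matrices $A_0,B_0$, a cost matrix $C_0\succ0$, and a finite family $\ell=(d^j)_j$ of input sequences supported on a common window $\{0,\dots,T_0\}$. Given a gain $k$, each sequence $d=d^j$ generates
$$x_0=0,\qquad u_i=kx_i+d_i,\qquad x_{i+1}=A_0x_i+B_0u_i,\qquad E=\tfrac12\sum_{i\ge0}u_i^\top C_0u_i.$$
For all $i\ge0$, let $\psi_i=\partial E/\partial d_i$. The chain rule gives $\nabla_kE=\sum_i\psi_ix_i^\top$ and the backward recursion
$$\psi_i=C_0u_i+B_0^\top\varphi_{i+1},\qquad\varphi_i=k^\top\psi_i+A_0^\top\varphi_{i+1},\tag{A.2}$$
where $\varphi_i=\partial E/\partial x_i$. Define
$$\Phi(k,\ell)=\sum_j\sum_{i\ge0}\rho_i\,\psi_i^j(x_i^j)^\top.$$
Since $\rho_i=O(\gamma^{-i})$, this is smooth wherever $\operatorname{spr}(A_0+B_0k)<\sqrt\gamma$.

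**Definition A.1 (Certificate).** A certificate is a test system with a family $\ell_0$ and a gain $k_0$ such that:

1. $\operatorname{spr}(A_0+B_0k_0)\le\sqrt\gamma/4$.
2. $\Phi(k_0,\ell_0)=0$, and some symmetric positive definite operator $G_0$ on gains satisfies $\langle\Delta,G_0\,\partial_k\Phi(k_0,\ell_0)[\Delta]\rangle>0$ for all $\Delta\ne0$.
3. $\sum_{j,i}\rho_i\langle\psi^j_i,u^j_i\rangle<0$ at $(k_0,\ell_0)$.

**Lemma A.2 (Divergence from a Certificate).** A certificate yields an LQR and a linear parameterization satisfying (a)–(c). If the test system has one input, so does the LQR, and the parameterization can be taken ordinary.

*Proof.* Scale $\ell_0$ so that $\|\ell_0\|=1$. This preserves the three conditions.

**Step 1: the regulator.** The state is $s=(\bar x,e)$. The exogenous part $e$ has orthonormal basis $\mathbf e_{j,i}$, $0\le i\le T_0$. Let $S\mathbf e_{j,i}=\mathbf e_{j,i+1}$ for $i<T_0$, and $S\mathbf e_{j,T_0}=0$. Before noise is added, the system is
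$$\bar x'=\gamma^{-1/2}(A_0\bar x+B_0a),\qquad e'=\gamma^{-1/2}Se,\qquad s_0=\Big(0,\sum_jZ_j\mathbf e_{j,0}\Big),$$
with independent standard Gaussians $Z_j$. Add independent $\mathcal N(0,\varepsilon\,\mathrm{Id})$ noise to the initial state, to each transition and to each action. The cost is $\frac12a^\top C_0a+\varepsilon\|s\|^2$.

Write the policy as $a=k\bar x+\ell e+\varsigma$, and identify the matrix $\ell$ with the family $d_i^j=\ell\mathbf e_{j,i}$. The closed loop is block triangular and $S$ is nilpotent. Its spectral radius is therefore below $1/2$ for all $k$ near $k_0$ and all $\ell$.

Let $\Pi$ be the orthogonal projection onto $\ell_0^\perp$, and set
$$G=G_0\oplus(\mathrm{Id}-\Pi+\varepsilon\Pi),\qquad(k-k_0,\ell)=G^{1/2}\theta.$$
Taking $a-k_0\bar x$ as the action makes this a linear parameterization of an LQR for every $\varepsilon>0$. In the coordinates $(k,\ell)$, its effect is to multiply updates by $G$. With one input, taking $G^{1/2}s$ as the state makes the parameterization ordinary.

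**Step 2: structure of the update.** Let $(\hat g_k,\hat g_\ell)$ be (3.1) differentiated with respect to $(k,\ell)$, and let $-(F_k,F_\ell)$ be its mean.

The process $(\bar x,a)$ is a sum of two independent centered parts. One is driven by $e$ and is linear in $\ell$. The other is driven by the remaining noises and does not depend on $\ell$. Actions do not affect $e$. Hence the derivatives of $Q$ in $(\bar x,a)$ are linear in $(\bar x,a)$, with coefficients free of $\ell$, plus a term bilinear in $(\ell,e)$. By (3.2),
$$F_k=\Phi_\varepsilon(k,\ell)+f_\varepsilon(k),\qquad F_\ell=L_\varepsilon(k)\ell,\tag{A.3}$$
where $\Phi_\varepsilon$ is homogeneous quadratic in $\ell$ and $L_\varepsilon(k)$ is linear. For $k$ near $k_0$ and $0\le\varepsilon\le1$, the defining series converge uniformly, so all coefficients are continuous in $(k,\varepsilon)$.

At $\varepsilon=0$, we have $\gamma^{i/2}(\bar x_i,a_i)=\sum_jZ_j(x_i^j,u_i^j)$ and $-\gamma^{i/2}\nabla_aQ(s_i,a_i)=\sum_jZ_j\psi_i^j$. Thus $\Phi_0=\Phi$ and $L_0(k)\ell=(\rho_i\psi_i^j)_{j,\,i\le T_0}$. Since $d_i=u_i-k_0x_i$, conditions 2 and 3 give
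$$\langle\ell_0,L_0(k_0)\ell_0\rangle=\sum_{j,i}\rho_i\langle\psi_i^j,u_i^j\rangle-\langle k_0,\Phi(k_0,\ell_0)\rangle=:-2c_1<0.\tag{A.4}$$

We also need moment bounds. The estimator equals $\sum_{i\le H}\gamma^ib_i\hat s_i^\top$, where $\gamma^ib_i$ is the pathwise derivative of the expansion with respect to $\hat a_i$. An action perturbation propagates only through $(\bar x,a)$, with geometrically decaying Jacobians that do not depend on $\ell$. Uniformly in $i$, $I$ and $H$, the $L^8$ norms of $b_i$ and $\bar x_i$ are therefore $O(1+\|\ell\|)$, and that of $e_i$ is $O(1)$. Hölder's and Minkowski's inequalities give
$$\|\hat g_k\|_{L^4}\le C(1+\|\ell\|)^2,\qquad\|\hat g_\ell\|_{L^4}\le C(1+\|\ell\|).\tag{A.5}$$
The same bounds hold for batch averages.

**Step 3: a trapping region.** For $\alpha=\langle\ell,\ell_0\rangle>0$, write $\ell=\alpha(\ell_0+w)$ with $w\perp\ell_0$. By (A.3), the mean flow is
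$$\begin{aligned}
\dot\alpha/\alpha&=-\langle\ell_0,L_\varepsilon(k)(\ell_0+w)\rangle,\\
\dot w&=-\varepsilon\Pi L_\varepsilon(k)(\ell_0+w)-(\dot\alpha/\alpha)w,\\
\dot k&=-\alpha^2G_0\Phi_\varepsilon(k,\ell_0+w)-G_0f_\varepsilon(k).
\end{aligned}$$
Define
$$\mathcal T=\{\|k-k_0\|<2r_1,\ \|w\|<2r_2,\ \alpha>\alpha_*\}.$$
Choose the constants in the following order.

- Take $r_1$ small. On $\|k-k_0\|\le2r_1$, Step 2 then applies, and $\langle\ell_0,L_0(k)\ell_0\rangle\le-3c_1/2$ by (A.4). Condition 2 gives $\langle k-k_0,G_0\Phi(k,\ell_0)\rangle\ge c\|k-k_0\|^2$ there.
- Take $r_2$ small. By continuity, for all small $\varepsilon$ and $\|w\|\le2r_2$, we have $\dot\alpha/\alpha\ge c_1$. Also $\langle k-k_0,G_0\Phi_\varepsilon(k,\ell_0+w)\rangle\ge cr_1^2/8$ when $r_1/2\le\|k-k_0\|\le2r_1$.
- Fix $\varepsilon>0$ so small that the bound $\langle w,\dot w\rangle\le C\varepsilon-c_1\|w\|^2$ is negative for $\|w\|\ge r_2/2$.
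- Take $\alpha_*\ge1$ so large that the $\alpha^2$ term in $\langle k-k_0,\dot k\rangle$ dominates the $f_\varepsilon$ term when $\|k-k_0\|\ge r_1/2$.

On the closure of $\mathcal T$, for some $c_2>0$, we now have
$$\dot\alpha\ge c_1\alpha,\qquad
\langle w,\dot w\rangle\le-c_2\ \text{ if }\|w\|\ge\tfrac{r_2}2,\qquad
\langle k-k_0,\dot k\rangle\le-c_2\ \text{ if }\|k-k_0\|\ge\tfrac{r_1}2.\tag{A.6}$$

The map $d\mapsto u$ on the window is unit lower triangular, with inverse bounded uniformly for $\|k-k_0\|\le2r_1$. The added noise and state cost only increase the cost, so $-J\ge c\|\ell\|^2$ on $\mathcal T$. After increasing $\alpha_*$,
$$\operatorname{gap}\ge\max\{2,c\alpha^2\}\quad\text{on }\mathcal T.\tag{A.7}$$

Let $\mathcal O=\{\|k-k_0\|<r_1,\ \|w\|<r_2,\ 2\alpha_*<\alpha<3\alpha_*\}$. By (A.6), a solution starting in $\mathcal O$ cannot leave $\mathcal T$. It exists for all time because $\dot\alpha\le C\alpha$ there. Now (A.6) and (A.7) prove (a).

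**Step 4: the sampled algorithm.** Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$U=1-\chi\big(\|k-k_0\|/r_1\big)\,\chi\big(\|w\|/r_2\big)\,\chi\big(2\alpha_*/\alpha\big),$$
with $U=1$ for $\alpha\le0$. Then $U=0$ on $\mathcal O$ and $U=1$ outside $\mathcal T$. The first two derivatives of $w$ and $1/\alpha$ are bounded on $\mathcal T$, so $U$ has a globally bounded Hessian. By (A.6), $U$ is nonincreasing along the mean flow in $\mathcal T$.

Let $T_*$ be the first exit time of the iterates from $\mathcal T$, and let $\mathbb E_t$ denote expectation given the past. On $\{t<T_*\}$, for $\eta\le1$, Taylor's theorem and (A.5) give
$$\mathbb E_tU(\theta_{t+1})\le U(\theta_t)+C\eta_t^2\alpha_t^4,\qquad\mathbb E_t\alpha_{t+1}^4\le(1+C\eta_t)\alpha_t^4.$$
The second inequality yields $\mathbb E[\alpha_t^4;\,t<T_*]\le C'(t+1)^{C\eta}$. If $C\eta\le1/2$, summing the first gives
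$$\mathbb P(T_*<\infty)\le CC'\eta^2\sum_{t\ge0}(t+1)^{-3/2}=O(\eta^2).$$

For $t<T_*$, write $\alpha_{t+1}=\alpha_t(1+\eta_tY_t)$, and set $Y_t=c_1$ afterwards. Then $\mathbb E_tY_t\ge c_1$ and $\mathbb E_tY_t^2\le C$. Almost surely, $\sum\eta_t^2Y_t^2$ is finite and the martingale $\sum\eta_t(Y_t-\mathbb E_tY_t)$ converges. The inequality $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, therefore applies to all but finitely many steps. On $\{T_*=\infty\}$ we get $\log\alpha_t\ge c_1\eta\log t-O(1)$ almost surely. With (A.7), this proves (b).

**Step 5: the projected algorithm.** Take $R$ so large that the open ball contains $\mathcal O$ and the optimum. Require also that $\alpha\ge2\alpha_*$ whenever $\|\theta\|=R$, $\alpha>0$, $\|k-k_0\|\le2r_1$ and $\|w\|\le2r_2$.

Projection never increases $U$. This is immediate outside $\mathcal T$. Inside $\mathcal T$, an active projection shrinks $k-k_0$, preserves $w$ and leaves $\alpha\ge2\alpha_*$.

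The set $\overline{\mathcal T}\cap\{\|\theta\|\le R\}$ is compact. On it, (A.6) shows that for small $\eta$ the step $\theta\mapsto\theta+\eta\,\mathbb E\hat g$ either decreases each argument of $\chi$ or leaves it at most $1$. So this step does not increase $U$. The sampling error is centered with variance $O(1/N)$. Expanding around the deterministic step gives
$$\mathbb E_tU(\theta_{t+1})\le U(\theta_t)+C_R\eta^2/N\qquad(t<T_*).$$
Hence $\mathbb P(T_*\le T)\le C_RT\eta^2/N$, and (A.7) gives the bound in (c).

This step uses only stability, bounded variance, the strict drift inequalities and a gap above one, all on a fixed compact set. These properties survive small perturbations of the LQR. Since controllable pairs $(A,B)$ are dense, (c) follows. □

**Lemma A.3 (Existence of a Certificate).** Every unbalanced scheme other than $I\equiv H\equiv0$ has a certificate. If its weights are eventually constant, it has a certificate with one input.

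*Proof.* The exclusion means that $\rho_\iota>0$ for some $\iota\ge1$. Put $b=\sqrt\gamma/4$. We identify scalar sequences with their generating functions in $z$.

**Case 1: $\rho_i=\rho_\infty>0$ for all $i>\tau$, and $\rho_\tau\ne\rho_\infty$.**

Use the shift register $x_i=(u_{i-1},\dots,u_{i-q})$ and $C_0=1$. With $D_k(z)=1-\sum_{i=1}^qk^{(i)}z^i$, we have $u=d/D_k$. Choose $l\in\{1,2\}$ such that $(-1)^l(\rho_\tau-\rho_\infty)<0$. For $q>l$, define $k_0$ and a single sequence $d$ by
$$D_{k_0}=(1-bz)^q,\qquad d=z^\tau(1-bz)^{q-l}(z-b)^l.$$
All closed-loop eigenvalues equal $b$, which is condition 1.

For every $k$, we have $x_i=0$ for $i\le\tau$, so $\Phi=\rho_\infty\nabla_kE$. On the unit circle $|d|=|D_{k_0}|$, and $D_{k_0}/D_k$ has constant coefficient $1$. Parseval's identity gives
$$2E(k)=\Big\|\frac{D_{k_0}}{D_k}\Big\|_2^2=1+\Big\|\frac{D_{k_0}-D_k}{D_k}\Big\|_2^2.$$
Thus $\nabla_kE(k_0)=0$. The Hessian there is the Gram matrix of the linearly independent functions $z^i/D_{k_0}$, $1\le i\le q$. Condition 2 holds with $G_0=\mathrm{Id}$.

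At $k_0$, Euler's identity gives $\sum_i\psi_iu_i=\sum_i\psi_id_i+\langle k_0,\nabla_kE\rangle=2E=1$. Since $u_i=0$ for $i<\tau$,
$$\sum_i\rho_i\psi_iu_i=\rho_\infty+(\rho_\tau-\rho_\infty)\psi_\tau u_\tau.$$
Here $u=z^\tau\big((z-b)/(1-bz)\big)^l$. So $u_\tau=(-b)^l$, and $\bar u=1/u$ on the circle. Consequently $\psi_\tau=\langle z^\tau/D_{k_0},u\rangle$ is the constant Fourier coefficient of
$$z^{-l}(1-b/z)^{-l}(1-bz)^{-(q-l)}.$$
Both binomial series have nonnegative coefficients, so $\psi_\tau\ge\binom{q-1}lb^l$. Therefore
$$\sum_i\rho_i\psi_iu_i\le\rho_\infty-|\rho_\tau-\rho_\infty|\binom{q-1}lb^{2l}.$$
This is negative for large $q$, which gives condition 3.

**Case 2: $\rho_\tau>0=\rho_{\tau+1}$ for some $\tau$.**

Take $x_i=u_{i-1}$, $C_0=1$ and $k_0=b$. Use two sequences $d^j=(1-bz)u^j$, whose responses at $k_0$ are
$$u^1=z^{\iota-1},\qquad u^2=z^\tau(1-vz),\qquad v>b.$$
In general $\psi_i=\sum_{l\ge0}k^lu_{i+l}$, and at $k_0$ we have $\partial_ku=zu/(1-bz)$.

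For every $k$, the first sequence contributes to $\Phi$ only at times $i\ge\iota$. The second contributes only at times $i\ge\tau+2$, because $\rho_{\tau+1}=0$. At $k_0$, the corresponding $\psi_i^j$ all vanish. Hence $\Phi(k_0,\ell_0)=0$ and
$$\partial_k\Phi=\rho_\iota\,\partial_k\psi^1_\iota-v\rho_{\tau+2}\,\partial_k\psi^2_{\tau+2}=\frac{\rho_\iota+\rho_{\tau+2}\,v(v-b)}{1-b^2}>0.$$
The sum in condition 3 is $\rho_{\iota-1}+\rho_\tau(1-bv)$, which is negative for large $v$.

Cases 1 and 2 cover all eventually constant weights. If Case 2 does not apply, the weights stay positive once they are positive. Since they are not constant, the next case then applies.

**Case 3: $\rho_\tau\ne\rho_{\tau+1}$ and $\rho_{\tau+1},\rho_{\tau+2}>0$ for some $\tau$.**

Use three inputs $u_{i,0},u_{i,1},u_{i,2}$ and two states:
$$x_{i+1,1}=u_{i,0},\qquad x_{i+1,2}=x_{i,1}+u_{i,1},\qquad C_0=\operatorname{diag}(M^{-1},1,M).$$
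Let $k_0$ feed state $2$ to input $2$ with coefficient $1$, and have no other nonzero entry. The closed loop is nilpotent, so condition 1 holds.

We use two sequences and record each scalar quantity as a vector in $\mathbb R^2$, with one coordinate per sequence. Sums over sequences become dot products. Put
$$\kappa=\frac{\rho_{\tau+1}-\rho_\tau}{4\rho_{\tau+1}}\ne0,\qquad X_1=(1,0),\quad X_2=(1-\kappa,\kappa),\quad W=(\kappa,\kappa-1).$$
Choose $d=u-k_0x$ so that the only nonzero inputs at $k_0$ are
$$u_{\tau,0}=X_1,\qquad u_{\tau+1,1}=X_2-X_1,\qquad u_{\tau+2,2}=W/M.$$
The only nonzero states are $x_{\tau+l,l}=X_l$ for $l=1,2$. By (A.2), the only nonzero entries of $\psi$ are
$$\psi_{\tau,0}=X_1/M+W,\qquad\psi_{\tau+1,1}=X_2-X_1+W,\qquad\psi_{\tau+2,2}=W.$$
Since $(X_2-X_1+W)\cdot X_1=0$ and $W\cdot X_2=0$, we get $\Phi(k_0,\ell_0)=0$. The sum in condition 3 is
$$\rho_\tau\kappa+\rho_{\tau+1}(2\kappa^2-\kappa)+O(1/M)=-2\rho_{\tau+1}\kappa^2+O(1/M),$$
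which is negative for large $M$.

It remains to check the derivative. Perturb the gain by $\Delta=(\Delta_{ql})$, where $q\in\{0,1,2\}$ and $l\in\{1,2\}$. The first variation $v_i$ of $u_{i,2}$ vanishes except for
$$\begin{aligned}
v_{\tau+1}&=\Delta_{21}X_1,&v_{\tau+2}&=\Delta_{11}X_1+\Delta_{22}X_2,\\
v_{\tau+3}&=\Delta_{01}X_1+\Delta_{12}X_2,\qquad&v_{\tau+4}&=\Delta_{02}X_2.
\end{aligned}$$
The unperturbed $x$ and $\psi$ are bounded uniformly in $M\ge1$, and the variations of $x$ and $u$ are $O(\|\Delta\|)$. Differentiating (A.2) therefore gives
$$\delta\psi_{i,q}=Mv_{i+2-q}+O(\|\Delta\|),\qquad\delta\Phi_{ql}=M\rho_{\tau+l}\,v_{\tau+l+2-q}\cdot X_l+O(\|\Delta\|),$$
with constants independent of $M$. Let $G_0$ divide column $l$ by $\rho_{\tau+l}$. Then
$$\langle\Delta,G_0\,\partial_k\Phi[\Delta]\rangle=M\sum_i\|v_i\|^2+O(\|\Delta\|^2).$$
Because $X_1$ and $X_2$ are linearly independent, $\sum_i\|v_i\|^2\ge c\|\Delta\|^2$ for some $c>0$ independent of $M$. Condition 2 follows for large $M$. □
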